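\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks
\begin{document}

\centerline{\large\bf Detecting strong signals against an unknown background:}
\centerline{\large\bf Finite-sample FDR control and optimal power with unknown gene variances}
\vspace{.5cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Guan, Chen and Wong model the indirect effects of a gene perturbation as $N(0,\tau^2)$ with $\tau$ unknown, and test for effects that stand out from this background. Their FDR guarantee is asymptotic. It requires five degrees of freedom per gene, a bounded ratio of gene variances, and reference distributions that depend on unknown parameters. We give a procedure that uses only the data and controls both the FDR and the tail of the false discovery proportion in finite samples. It allows any number of genes, arbitrary variances and a single degree of freedom. It is enough that the non-null effects be at least $\tau$ in size.

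We also prove a finite-sample power comparison with every rule that thresholds the estimated effect at an arbitrary function of the sample variance. For sparse signals and a bounded variance ratio, we find the best asymptotic power available to permutation equivariant procedures and show that the new procedure attains it. This power can tend to one while that of the oracle Welch test stays small.
\end{abstract}

\section{Introduction}

Knocking down a transcription factor changes the expression of many genes that it does not regulate directly. \citet{GCW} therefore replaced the null hypothesis of zero effect by an effect drawn from $N(0,\tau^2)$. They estimated $\tau^2$ by an iterated empirical Bayes method (ITEB) and applied the BH procedure \citep{BH} to Welch p-values. Their main results are asymptotic control of the false discovery rate (FDR) and, for sparse signals, no asymptotic loss of power relative to the Welch test with known $\tau$.

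These results leave two difficulties.
\begin{enumerate}
\item The null law of the Welch statistic of gene $i$ depends on $\tau^2/\sigma_i^2$, where $\sigma_i^2$ is the noise variance. The theory uses this law exactly, although $\sigma_i^2$ cannot be estimated consistently from a few replicates. The theory also needs $N\to\infty$ genes, $m\ge5$ degrees of freedom and a bounded ratio of variances.
\item The Welch test is a weak benchmark. Its denominator is noisy, which is costly in the far tail where sparse signals are tested.
\end{enumerate}

Related work treats the two sources of variance separately. For an unknown null common to all genes \citep{Efron}, \citet{CDRV} and \citet{RV} study when the oracle BH procedure can be imitated, and \citet{KG} obtain optimal estimation rates. For gene-specific variances and $\tau=0$, \citet{IS} extend the method of \citet{Smyth} to a nonparametric variance distribution and prove asymptotic FDR control. The closest finite-sample result is that of \citet{IR}, who build on the compound p-values of \citet{BS}. They control the FDR for arbitrary variances and match a Bayes oracle under a sparse conjugate model. Their calibration uses rotations or coordinatewise sign flips of the replicates. These do not preserve the null when $\tau>0$, because the replicates share the random effect.

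Here we handle both sources together. We show that the expected number of null genes in a rejection region has a nonnegative unbiased estimator, given $\tau$, that uses only the sample variances. We combine it with an upper confidence bound for $\tau^2$. The resulting procedure has three guarantees.
\begin{enumerate}
\item It controls the FDR for every $N$, every $m\ge1$ and all variances (Theorem~\ref{thm:fdr}). The one condition on the non-nulls follows from those of \citet{GCW} for large $N$ and suitable tuning.
\item It satisfies an oracle inequality for power, with no model for the variances (Theorem~\ref{thm:oracle}).
\item In the sparse regime with a bounded variance ratio, it is asymptotically optimal among permutation equivariant procedures, for any number of signals from $1$ to $o(N)$ (Theorem~\ref{thm:opt}).
\end{enumerate}
To our knowledge, no earlier procedure has any of these guarantees when $\tau$ and the $\sigma_i$ are all unknown.

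Several ingredients are borrowed. Choosing a rejection set from simultaneous bounds follows \citet{GW}, and upward-biased null estimates are used by \citet{CDRV}. Our unbiased estimator combines the formula of \citet{Craig} with the reflection principle. At $\tau=0$ it is a relative of the Tweedie-type formula of \citet{IS}. The optimal power extends the sharp boundary that \citet{ACR} found for known noise. Its proof adapts the clone argument of \citet{FMT} from differential privacy.

Section~\ref{sec:model} gives the model and the procedure, and Section~\ref{sec:prop} its properties. Section~\ref{sec:ext} treats known Welch distributions, and Section~\ref{sec:ex} gives an example. The proofs are in the appendices.

\section{Statistical model and estimation procedure}\label{sec:model}
\subsection{Statistical model}

For $i=1,\dots,N$ we observe
\[
x_i=\mu_i+\sigma_iZ_i,\qquad w_i=m\hat\sigma_i^2\sim\sigma_i^2\chi^2_m ,
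\]
where $Z_i\sim N(0,1)$ and all the $\mu_i,Z_i,w_i$ are independent. The integer $m\ge1$ is known. The $\sigma_i>0$ are fixed and unknown. On the null set $A_0$ we have $\mu_i\sim N(0,\tau^2)$, with $\tau\ge0$ unknown. On the non-null set $A_1$ each $\mu_i$ has its own unknown law, possibly a point mass. Put
\[
k=|A_1|,\qquad\gamma=k/N,\qquad v_i=\tau^2+\sigma_i^2,\qquad q(z)=P(|Z|>z),\quad Z\sim N(0,1).
\]
If a procedure rejects $R$ genes, of which $V$ are null and $T$ are non-null, then $\FDP=V/(R\vee1)$, $\FDR=E[\FDP]$ and $\Pow=E[T]/k$.

For a region $D$ of the $(x,w)$ plane, let $R(D)$ and $V(D)$ count the genes and the null genes in $D$. Let $P_{t,\sigma}=N(0,t+\sigma^2)\otimes\sigma^2\chi^2_m$, and define
\[
M_t(D)=\sum_{i=1}^NP_{t,\sigma_i}(D),\qquad M_t(a)=M_t(\{|x|\ge a\}).
\]
Thus $M_t(D)$ is the expected count in $D$ if all genes were null with background variance $t$. A \emph{box} is a set $\{x\ge a,\ w\in I\}$ or $\{x\le-a,\ w\in I\}$, where $a>0$ and $I\subset(0,\infty)$ is an interval. For a disjoint union of boxes, $M_t$ is nondecreasing in $t$.

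\subsection{Estimation procedure}

We first estimate $M_t$. For $a\ge0$, $0\le b\le\infty$ and $w>0$, let
\[
g_{a,b}(w)=\frac2\pi\int_{\{0<\theta<\pi/2:\ w>b+a^2/\sin^2\theta\}}
\Big(1-\frac{a^2}{w\sin^2\theta}\Big)^{m/2-1}d\theta .
\]
Put $g^0_{a,b}=g_{a,b}$. For $t>0$, with $\varphi_t$ the $N(0,t)$ density, put
\[
g^t_{a,b}(w)=q(a/\sqrt t)\,g_{0,b}(w)+\int_0^\infty g_{u,b}(w)\{\varphi_t(u-a)-\varphi_t(u+a)\}\,du .
\]

\begin{lemma}\label{lem:g}
The function $g^t_{a,b}(w)$ takes values in $[0,1]$, is nondecreasing in $w$ and is nonincreasing in $b$. For every $\sigma>0$ and $W\sim\sigma^2\chi^2_m$,
\[
E\,g^t_{a,b}(W)=P_{t,\sigma}(|x|\ge a,\ w>b).
\]
\end{lemma}

For a box $B$ with threshold $a$ and interval endpoints $b\le b'$, define
\[
\hat M_t(B)=\frac12\sum_{j=1}^N\{g^t_{a,b}(w_j)-g^t_{a,b'}(w_j)\},
\]
and extend $\hat M_t$ additively to disjoint unions. In particular $\hat M_t(a)=\sum_jg^t_{a,0}(w_j)$. These estimates are nonnegative and unbiased. They do not involve the $x_j$, so the signals cannot contaminate them.

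\medskip
\noindent\rule{\textwidth}{.4pt}
\centerline{\bf Winsorized pooled calibration (WPC)}

\noindent Input: the pairs $(x_i,w_i)$, levels $\alpha,\eta\in(0,\frac12]$, a winsorizing fraction $\kappa\in(0,\frac14]$, and a slack $\rho\ge0$ (by default $\rho=0$).

\noindent Constants:
\begin{gather*}
\epsilon=\sqrt{\frac{\log(16N/\eta)}{2N}}+\frac1N,\qquad r=\sqrt3+\sqrt{\log(20N^3/\eta)},\\
\ell=4\log(1+4/\eta),\qquad K=m\big[\{4(4+\ell)/\eta\}^{2/m}-1\big].
\end{gather*}
\begin{enumerate}
\item Let $\hat\lambda$ be the $\lceil\kappa N\rceil$-th largest $x_i^2$. With $\sup\emptyset=0$, set
\begin{equation}\label{eq:tauhat}
\hat\tau^2=\sup\Big\{t\ge0:\int_0^{\hat\lambda}\hat M_t(\sqrt u)\,du\le\sum_i(x_i^2\wedge\hat\lambda)+(2\epsilon+\rho)N\hat\lambda\Big\}.
\end{equation}
If $\hat\tau^2=\infty$, stop and reject nothing.
\item A candidate $D$ is a union of $d\ge0$ disjoint closed boxes whose thresholds are among the $|x_i|$ and whose endpoints are among the $w_i$. Give it the bound
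\[
\bar V(D)=\Big(\sqrt{\hat M_{\hat\tau^2}(D)}+2r\sqrt d\Big)^2 .
\]
Let $\hat D$ maximize $R(D)-\bar V(D)$ subject to $\bar V(D)\le\alpha R(D)$. Break ties lexicographically in the box parameters.
\item Let $\hat a=\inf\{a>0:\hat M_{\hat\tau^2}(a)\le1\}$ and $\hat S=\{i:x_i^2>\hat a^2+K(\hat\tau^2+\hat\sigma_i^2)\}$.
\end{enumerate}
\noindent Output: the genes in $\hat D$ together with those in $\hat S$.

\noindent\rule{\textwidth}{.4pt}
\medskip

Step 2 learns the shape of the rejection region, and the empty candidate is always feasible. Boxes of the same sign are disjoint exactly when their intervals are. Hence a dynamic program over the sorted $w_i$ finds the smallest $\hat M_{\hat\tau^2}(D)$ for each pair $(d,R(D))$ in polynomially many steps. Step 3 is needed when there are very few signals.

\section{Properties of WPC}\label{sec:prop}

Let $H(u)=N^{-1}\sum_iP(x_i^2>u)$. Error control needs only one assumption: on average, and after winsorizing, the non-nulls are not smaller than the background.

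\begin{assumption}\label{ass:1}
For every $\lambda>0$ with $H(\lambda)\le\kappa+\epsilon$,
\[
\sum_{i\in A_1}\big\{E[x_i^2\wedge\lambda]-E[v_iZ^2\wedge\lambda]\big\}\ge-\rho N\lambda .
\]
\end{assumption}

\begin{lemma}\label{lem:suff}
Assumption~\ref{ass:1} holds in each of the following cases.
\begin{enumerate}
\item[(1)] Apart from at most $\rho N$ exceptions, each $i\in A_1$ has either $|\mu_i|\ge\tau$ almost surely, or $|\mu_i|$ stochastically at least $\tau|Z|$.
\item[(2)] For positive constants $c,C,L_0,\theta$ we have $1\le\sigma_i^2\le C$, $\gamma\le1-c$, and
\[
E[U_i\mid U_i\le L_0(\tau^2+1)]\ge(1+\theta)\tau^2\quad(i\in A_1),\qquad U_i=x_i^2-(1+\theta)\hat\sigma_i^2 .
\]
In addition $\kappa+\epsilon\le\kappa_0$, for a constant $\kappa_0=\kappa_0(c,C,L_0,\theta,m)>0$.
\end{enumerate}
\end{lemma}

\begin{remark}
The model conditions in (2) are those of the FDR theorem of \citet{GCW}, without $m\ge5$. Taking $\kappa$ small replaces their vanishing p-value cutoff. Case (1) restricts neither $N$, $\gamma$ nor the variances. It also shows that the non-null effects may be completely arbitrary if $\rho\ge\gamma$.
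\end{remark}

\begin{theorem}[Lower bound of the variance estimate]\label{thm:lower}
Under Assumption~\ref{ass:1}, $P(\hat\tau^2\ge\tau^2)\ge1-\eta$.
\end{theorem}

Define $\nu$ by $M_{\tau^2}(\sqrt\nu)=\kappa N/2$. This is an upper quantile of the squared background, so a few very noisy genes have little effect on it. Put
\[
\bar\gamma=\gamma+\rho+4\epsilon,\qquad\Delta=100\,\bar\gamma\,\nu .
\]

\begin{theorem}[Upper bound of the variance estimate]\label{thm:upper}
If $\bar\gamma<\min(0.01,\kappa/2)$, then $P(\hat\tau^2\le\tau^2+\Delta)\ge1-\eta$, whatever the non-null effects.
\end{theorem}

\begin{theorem}[FDR control]\label{thm:fdr}
Under Assumption~\ref{ass:1}, for all $N\ge1$, $m\ge1$, $\tau\ge0$ and $\sigma_1,\dots,\sigma_N>0$, WPC satisfies
\[
P(\FDP>\alpha)\le\eta,\qquad\text{and hence}\qquad\FDR\le\alpha+\eta .
\]
\end{theorem}

A target FDR level is therefore met by splitting it into $\alpha$ and $\eta$.

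We turn to power. A \emph{threshold region} is a set $D=\{x>h_+(w)\}\cup\{x<-h_-(w)\}$, where $h_\pm$ are arbitrary Borel functions with values in $[0,\infty]$. Examples are cutoffs on the $t$, moderated $t$ or Welch statistic, on the fold change, or on several of these at once. Write
\[
\pi(D)=\frac1k\sum_{i\in A_1}P\{(x_i,w_i)\in D\},\qquad s(D)=\frac1k\sum_{i\in A_1}P_{\tau^2,\sigma_i}(D).
\]
The first is the power of $D$. The second is its average per-gene type I error at the variances of the non-nulls. Let $J=1+\log(\max_{A_1}\sigma_i^2/\min_{A_1}\sigma_i^2)$.

\begin{theorem}[Power analysis for arbitrary variances]\label{thm:oracle}
Suppose that Assumption~\ref{ass:1} holds, $k\ge1$ and $\bar\gamma<\min(0.01,\kappa/2)$. Let $0<\alpha'<\alpha$. Let $D$ be any threshold region with $EV(D)\le\alpha'ER(D)$; it may depend on all the unknown parameters. For every $\delta\in(0,1)$, WPC has
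\[
\Pow\ge\pi(D)-\eta-\frac{c_m}{\alpha-\alpha'}\bigg\{s(D)+\delta+\omega_\delta+\sqrt{\frac{\{J+\log(1/\delta)\}\log(N/\eta)}{\delta k}}\bigg\},
\]
where $c_m$ depends only on $m$ and
\[
\omega_\delta=\frac1k\sum_{i\in A_1}P\Big(x_i^2\le\frac{4\Delta}{\delta}\log^2\frac1{\gamma\delta}\Big).
\]
\end{theorem}

If $\gamma\to0$, $\rho=O(\gamma)$ and $\eta\ge1/N$, then $\bar\gamma\log^2(1/\gamma)\to0$. Letting $N\to\infty$ and then $\delta\to0$ gives the following.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:oracle}, fix $m,\alpha,\alpha'$. Let $\gamma\to0$, $\rho=O(\gamma)$, $1/N\le\eta\to0$ and $J\log N=o(k)$. Suppose the signals are not negligible on the scale of the background:
\[
\lim_{u\downarrow0}\limsup_{N\to\infty}\frac1k\sum_{i\in A_1}P(x_i^2\le u\nu)=0 .
\]
Then $\Pow\ge\pi(D_N)-o(1)$ for every sequence of threshold regions with $EV(D_N)\le\alpha'ER(D_N)$ and $s(D_N)\to0$.
\end{corollary}

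\begin{remark}
The condition $s(D_N)\to0$ holds for all tests whose per-gene level vanishes. It is automatic if all but $o(k)$ non-nulls $i$ can be assigned disjoint sets of $n\to\infty$ nulls $j$ with $\sigma_i^2\le\sigma_j^2\le2\sigma_i^2$. Indeed, then $P_{\tau^2,\sigma_i}\le2^{(m+1)/2}P_{\tau^2,\sigma_j}$ and $EV(D_N)\le k$, so $s(D_N)\le2^{(m+1)/2}/n+o(1)$.
\end{remark}

For a bounded variance ratio we can remove the restrictions on the competing rule and on how small $k$ may be.

\begin{assumption}\label{ass:2}
As $N\to\infty$, $m$ is fixed, $1\le\sigma_i^2\le C$ and $1\le k=o(N)$. With $v=\tau^2+1$ and $f_i$ the density of $x_i$,
\[
\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\max_{i\in A_1}P\{\sqrt v f_i(x_i)>\Lambda\}=0 .
\]
\end{assumption}

\begin{remark}
If $\tau$ is bounded, the density condition holds for all non-null effects, since $f_i\le1$. For general $\tau$ it holds if $\tau^2\le E\mu_i^2<\infty$ and, as in the power theorem of \citet{GCW}, $x_i^2/Ex_i^2$ has density at most a constant $f_{\max}$. In that case $\sqrt vf_i(x_i)\le2f_{\max}|x_i|/\sqrt{Ex_i^2}$, and Markov's inequality applies.
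\end{remark}

A possibly randomized procedure is \emph{equivariant} if permuting the genes permutes its output, in distribution. It may use $\tau$, $k$, the list of variances and the list of effect distributions, but not which gene has which. WPC is equivariant. Define $a_*$ and $\pi_*$ by
\[
M_{\tau^2}(a_*)=k,\qquad\pi_*=\frac1k\sum_{i\in A_1}P(|x_i|>a_*).
\]

\begin{theorem}[Optimal power]\label{thm:opt}
Suppose that Assumption~\ref{ass:2} holds.
\begin{enumerate}
\item[(1)] Suppose also that Assumption~\ref{ass:1} holds, $\rho=O(\gamma)$, $\kappa>2\bar\gamma$, $(\log N)^{-1/5}\le\eta\to0$ and $\alpha\ge\{\log(1/\gamma)\}^{-1/2}$. Then WPC has $\Pow\ge\pi_*-o(1)$.
\item[(2)] For every sequence of equivariant procedures and every fixed $\Lambda_0\ge1$,
\[
\Pow\le\pi_*+P(R>\Lambda_0k)+o(1).
\]
In particular, $\Pow\le\pi_*+o(1)$ if, for a fixed $\alpha_0<1$, either $P(\FDP>\alpha_0)\to0$ or $EV\le\alpha_0ER$. With no error constraint, $\FDR+(1-\Pow)\ge1-\pi_*-o(1)$.
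\end{enumerate}
\end{theorem}

\begin{remark}
Fixed $\alpha$ and $\kappa$, with $\rho=0$, are allowed in (1). If $\alpha\to0$ slowly, WPC also attains the smallest possible value of $\FDR+(1-\Pow)$. In this regime, therefore, knowledge of $\tau$ and of the list of variances brings no asymptotic gain, and a correctly placed fold-change cutoff is optimal.
\end{remark}

\section{Extension to known Welch distributions}\label{sec:ext}

Let $\tilde F_i$ be the survival function of $x^2/(\tau^2+w/m)$ under $P_{\tau^2,\sigma_i}$, and put $p_i(t)=\tilde F_i\{x_i^2/(t+\hat\sigma_i^2)\}$. The theory of \citet{GCW} treats the $\tilde F_i$ as available. They carry information about individual variances, so a procedure that uses them need not be equivariant. WPC can use the same information. In Step 2, add the candidate gene sets $\{i:p_i(\hat\tau^2)\le j/N\}$, $j=1,\dots,N$, with $\bar V=(\sqrt j+r)^2$.

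\begin{theorem}\label{thm:ext}
Theorems~\ref{thm:fdr}, \ref{thm:oracle} and \ref{thm:opt}(1) hold for the enlarged procedure. Moreover, suppose that $m\ge1$ is fixed, $1\le\sigma_i^2\le C$, $\eta\to0$, $\bar\gamma\to0$ and $\kappa>2\bar\gamma$. If $x_i^2/Ex_i^2$ has density at most $f_{\max}$ for all $i\in A_1$, then
\[
\liminf_{N\to\infty}\ \min_{i\in A_1}\ \inf_{0<u<1}\big[P\{p_i(\hat\tau^2)\le u\}-P\{p_i(\tau^2)\le u\}\big]\ge0 .
\]
\end{theorem}

Thus the estimate \eqref{eq:tauhat} has the per-gene power guarantee of ITEB. It needs neither $m\ge5$ nor the additional tail condition imposed on the non-nulls there.

\section{Example: Detection of large signals}\label{sec:ex}

Take $\sigma_i=1$, fix $\tau$ and $m$, and let $1\le k=o(N)$. Write $L=\log(1/\gamma)$ and $v=\tau^2+1$, so that $a_*=\sqrt{2vL}-o(1)$. If every non-null effect equals $\sqrt{2vL}+b$, then $\pi_*\to P(Z\le b)$. At $\tau=0$ this is the boundary of \citet{ACR}, which WPC reaches without knowing any variance.

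Now let every non-null effect equal $\sqrt{2\beta vL}$, with $\beta>1$. Tuned as in Theorem~\ref{thm:opt}, WPC has power tending to one. By contrast, BH at any level at most $1/2$, applied to the exact oracle p-values $p_i(\tau^2)$, has
\begin{equation}\label{eq:welch}
\limsup_{N\to\infty}\Pow\le P\{\chi^2_m\le m(\beta-1)\tau^2\}.
\end{equation}
The right side is always below one, and it is zero when $\tau=0$. For $m=6$, $\tau=1$ and $\beta=1.5$ it is below $0.2$. Inequality \eqref{eq:welch} is proved at the end of Appendix~\ref{app:thm}.

\section{Discussion}

A single gene's variance cannot be learned from a few replicates. Error control, however, needs only the total null mass of the rejection region, and Lemma~\ref{lem:g} estimates that total directly. This is why one procedure can be valid for arbitrary variances and still reach the optimal power.

The guarantees are for WPC, and we make no new claim about ITEB itself. They rely on independent genes and Gaussian noise. The constants were chosen for short proofs: validity holds for every $N$, but the power bounds are informative only for very large $N$. WPC may be conservative at common sample sizes, and we have not evaluated it numerically. For unbounded variance ratios, our comparison covers threshold regions at a slightly smaller level. Optimality among all equivariant procedures in that setting remains open.

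\appendix
\section{Proofs of the theorems}\label{app:thm}

We use two standard Gaussian bounds. For $u,y,z\ge0$,
\begin{equation}\label{eq:tail}
q(\sqrt{u+y})\le e^{-y/2}q(\sqrt u),\qquad-(\log q)'(z)\le1+z .
\end{equation}
The first follows by shifting the $\chi^2_1$ density, and it gives $q(z)\le e^{-z^2/2}$. The second is a Mills ratio bound. Also, if $S$ is a sum of independent indicators with mean $\mu$, then
\begin{equation}\label{eq:chern}
P(\sqrt S>\sqrt\mu+\sqrt y)\le e^{-y},\qquad P(\sqrt S<\sqrt\mu-\sqrt y)\le e^{-y},
\end{equation}
because the Chernoff exponent $s\log(s/\mu)-s+\mu$ is at least $(\sqrt s-\sqrt\mu)^2$.

Let $a_0=\inf\{a>0:M_{\tau^2}(a)\le4+\ell\}$. The next lemma is proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:events}
There is an event $\cE$ with $P(\cE)\ge1-\eta$ on which the following hold for all $t\ge0$, all $a,u>0$, all $d$, and all unions $D$ of $d$ disjoint boxes.
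\begin{enumerate}
\item[(a)] $|\#\{i:x_i^2>u\}-NH(u)|\le N\epsilon$ and $|\hat M_t(a)-M_t(a)|\le N\epsilon$.
\item[(b)] $|\hat M_t(D)^{1/2}-M_t(D)^{1/2}|\le r\sqrt d$ and $V(D)^{1/2}\le M_{\tau^2}(D)^{1/2}+r\sqrt d$.
\item[(c)] $M_t(a)\le4\hat M_t(a)+\ell$.
\item[(d)] No $i\in A_0$ has $x_i^2>a_0^2+K(\tau^2+\hat\sigma_i^2)$.
\end{enumerate}
On an event $\cE'\subset\cE$ with $P(\cE')\ge1-2\eta$ we also have
\begin{enumerate}
\item[(e)] $\hat M_t(a)\le(1+r/\sqrt\eta)^2M_t(a)$ for all $t$ and $a$.
\end{enumerate}
\end{lemma}

\subsection*{Proof of Theorems~\ref{thm:lower} and \ref{thm:upper}}
\begin{proof}
Define the deterministic functions
\[
\Psi_\lambda(t)=\frac1N\int_0^\lambda M_t(\sqrt u)\,du=\frac1N\sum_iE[(t+\sigma_i^2)Z^2\wedge\lambda],\qquad
Y_\lambda=\frac1N\sum_iE[x_i^2\wedge\lambda].
\]
We work on $\cE$ and evaluate them at $\lambda=\hat\lambda$. Integrating (a) gives, for all $t$,
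\begin{equation}\label{eq:int}
\Big|\frac1N\int_0^\lambda\hat M_t(\sqrt u)\,du-\Psi_\lambda(t)\Big|\le\epsilon\lambda,\qquad
\Big|\frac1N\sum_i(x_i^2\wedge\lambda)-Y_\lambda\Big|\le\epsilon\lambda .
\end{equation}
By (a) and the continuity of $H$, we also have $|H(\lambda)-\kappa|\le\epsilon$.

Assumption~\ref{ass:1} then gives $\Psi_\lambda(\tau^2)\le Y_\lambda+\rho\lambda$. By \eqref{eq:int}, $\tau^2$ belongs to the set in \eqref{eq:tauhat}. This proves Theorem~\ref{thm:lower}.

For the upper bound, note that $Y_\lambda\le\Psi_\lambda(\tau^2)+\gamma\lambda$ always. So every $t$ in that set satisfies
\begin{equation}\label{eq:psi}
\Psi_\lambda(t)-\Psi_\lambda(\tau^2)\le\bar\gamma\lambda<\lambda/100 .
\end{equation}
A null gene with $v_i>4\lambda$ contributes at least $q(1/2)>0.6$ to $NH(\lambda)$. The fraction of all genes with $v_i>4\lambda$ is therefore at most $\gamma+(1/4+\epsilon)/0.6<1/2$. For each remaining gene and $0\le y\le\lambda$,
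\[
\frac{d}{dy}E[(v_i+y)Z^2\wedge\lambda]\ge E[Z^2\one\{Z^2\le1/5\}]>0.02 .
\]
Hence $\Psi_\lambda(\tau^2+y)-\Psi_\lambda(\tau^2)\ge(y\wedge\lambda)/100$ for all $y\ge0$. With \eqref{eq:psi}, this gives $\hat\tau^2\le\tau^2+100\bar\gamma\lambda$. Finally,
\[
M_{\tau^2}(\sqrt\lambda)/N\ge H(\lambda)-\gamma\ge\kappa-\epsilon-\gamma\ge\kappa/2,
\]
so $\lambda\le\nu$.
\end{proof}

Both conclusions were proved on the same event $\cE$. We use this below.

\subsection*{Proof of Theorem~\ref{thm:fdr}}
\begin{proof}
Work on $\cE$, where $\hat\tau^2\ge\tau^2$. We may assume $\hat\tau^2<\infty$. By (b), every candidate satisfies
\[
\sqrt{V(D)}\le\sqrt{M_{\hat\tau^2}(D)}+r\sqrt d\le\sqrt{\hat M_{\hat\tau^2}(D)}+2r\sqrt d=\sqrt{\bar V(D)} .
\]
Thus $V(\hat D)\le\alpha R(\hat D)$. If $\hat M_{\hat\tau^2}(a)\le1$, then (c) gives $M_{\tau^2}(a)\le M_{\hat\tau^2}(a)\le4+\ell$. Hence $\hat a\ge a_0$, and by (d) the set $\hat S$ contains no null gene. So $\FDP\le\alpha$ on $\cE$.
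\end{proof}

We record a consequence for power. Suppose that $\cE$ holds and $\tau^2\le\hat\tau^2\le\tau^2+\Delta$. For any union $D$ of at most $d$ disjoint boxes, put $U(D)=(M_{\tau^2+\Delta}(D)^{1/2}+3r\sqrt d)^2$. Then WPC satisfies
\begin{equation}\label{eq:select}
U(D)\le\alpha R(D)\quad\Longrightarrow\quad T\ge R(D)-U(D).
\end{equation}
To see this, delete the boxes that contain no data, and replace each other box by the smallest box containing the same data points. The result is a candidate with count $R(D)$, and its $\bar V$ is at most $U(D)$ by (b). It is therefore feasible, and $T\ge R(\hat D)-\bar V(\hat D)\ge R(D)-U(D)$.

\subsection*{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
Let $\zeta$ be the expression in braces in the theorem. We may assume $\zeta\le1$. Below, $c$ denotes constants that depend only on $m$.

\emph{Step 1: replacing $h_\pm$ by step functions.} Each of $EV(D)$, $s(D)$ and $1-\pi(D)$ is a finite positive combination of integrals $\int p(y)f(y)\,dy$. Here $f$ is the density of some $\log w_i$, and $p(y)$ is the probability that $x$ lies in the section of $D$, or of its complement, at $w=e^y$. Since $f(y)\propto\exp\{my/2-e^y/(2\sigma_i^2)\}$, we have $(\log f)'\le m/2$.

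For $u\in(0,\delta]$ and $j\in\mathbb Z$, put $y_j(u)=(j-1)\delta+u$. The sum $\delta\sum_jp(y_j(u))f(y_j(u))$ has average $\int pf$ over $u$. Replacing every integral by its sum gives an $\mathbb R^3$-valued function of $u$, finite almost everywhere, whose average is $(EV(D),s(D),1-\pi(D))$. This average lies in the convex hull of the values. By Carath\'eodory's theorem it is a convex combination of the values at four points $u_1,\dots,u_4$, with weights $\theta_1,\dots,\theta_4$.

Split each bin $(j\delta,(j+1)\delta]$ of $\log w$ into four intervals of lengths $\theta_l\delta$. On the $l$-th interval use the constant thresholds $h_\pm(e^{y_j(u_l)})$. Every $y$ in the bin has $0\le y-y_j(u_l)\le2\delta$, so $f(y)\le e^{m\delta}f(y_j(u_l))$. Because $x$ and $w$ are independent, each of the three quantities grows by a factor of at most $e^{m\delta}$.

Next discard the bins that do not meet the range $\delta^2\min_{A_1}\sigma_i^2\le w\le m\max_{A_1}\sigma_i^2/\delta$. This costs at most $2\delta$ in power, since $P(\chi^2_m<\delta^2)\le\delta$ and $P(\chi^2_m>m/\delta)\le\delta$. Finally raise all thresholds to at least $a_1$, where
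\[
a_1^2=4\Delta L_\delta^2/\delta,\qquad L_\delta=\log\{1/(\gamma\delta)\}>1 .
\]
This costs at most $\omega_\delta$. Up to a null set, the resulting region $D'$ is a union of at most $d=c\{J+\log(1/\delta)\}/\delta$ disjoint boxes, and
\begin{equation}\label{eq:step}
EV(D')\le e^{m\delta}EV(D),\qquad s(D')\le c\zeta,\qquad\pi(D')\ge\pi(D)-c\zeta .
\end{equation}

\emph{Step 2: the error in $\hat\tau^2$.} We claim that for $a\ge a_1$ and every $i$,
\begin{equation}\label{eq:infl}
q(a/\sqrt{v_i+\Delta})\le e^{3\delta}q(a/\sqrt{v_i})+\gamma\delta .
\end{equation}
Put $z=a/\sqrt{v_i+\Delta}$ and $z'=a/\sqrt{v_i}$. If $z^2\ge2L_\delta$, then $q(z)\le\gamma\delta$. Otherwise $v_i+\Delta>2\Delta L_\delta/\delta$, so $\Delta/v_i\le\delta/L_\delta$. Then $z'\le2\sqrt{L_\delta}$ and $z'-z\le\delta/\sqrt{2L_\delta}$. By \eqref{eq:tail}, $\log\{q(z)/q(z')\}\le3\delta$, which proves the claim.

Boxes of the same sign have disjoint intervals. Summing \eqref{eq:infl} over boxes and genes, with weights $\frac12P(w_i\in I)$, therefore gives
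\begin{equation}\label{eq:infl2}
M_{\tau^2+\Delta}(D')\le e^{3\delta}M_{\tau^2}(D')+k\delta=e^{3\delta}\{EV(D')+ks(D')\}+k\delta .
\end{equation}

\emph{Step 3: selection.} The constraint on $D$ reads $(1-\alpha')EV(D)\le\alpha'k\pi(D)$. In particular $EV(D)\le k$, and by \eqref{eq:step},
\[
(1-\alpha)EV(D')\le\alpha'k\pi(D)+ck\zeta .
\]
Since $r\sqrt d\le c\zeta\sqrt k$, inequalities \eqref{eq:step} and \eqref{eq:infl2} give $U(D')\le EV(D')+ck\zeta$. Let $\Xi=|R(D')-ER(D')|$. Then $E\Xi\le\sqrt{ER(D')}\le c\sqrt k\le ck\zeta$. As $ER(D')=EV(D')+k\pi(D')$, we obtain
\begin{align*}
\alpha R(D')-U(D')&\ge(\alpha-\alpha')k\pi(D)-ck\zeta-\Xi,\\
R(D')-U(D')&\ge k\pi(D)-ck\zeta-\Xi .
\end{align*}
Work on $\cE$. If the first right side is nonnegative, \eqref{eq:select} applies. If it is negative, then $k\pi(D)<(ck\zeta+\Xi)/(\alpha-\alpha')$. In both cases
\[
T\ge k\pi(D)-\frac{ck\zeta+\Xi}{\alpha-\alpha'} .
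\]
Multiply by $\one_{\cE}$, take expectations and divide by $k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
Let $L=\log(1/\gamma)\to\infty$. Since $v\le v_i\le Cv$, we have $q(a_*/\sqrt v)\le\gamma\le q(a_*/\sqrt{Cv})$, and so $a_*^2\asymp vL$. Fix $\delta>0$. By \eqref{eq:tail}, there is $c>0$ such that for large $N$,
\begin{equation}\label{eq:shift}
M_{\tau^2}(a_*+\delta\sqrt v)\le ke^{-c\delta\sqrt L},\qquad M_{\tau^2}(a_*-\delta\sqrt v)\ge ke^{c\delta\sqrt L}.
\end{equation}
For every $\Lambda$ we have $P(\,||x_i|-a_*|\le3\delta\sqrt v)\le12\delta\Lambda+P\{\sqrt vf_i(x_i)>\Lambda\}$. Hence
\begin{equation}\label{eq:anti}
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\max_{i\in A_1}P\big(\,\big||x_i|-a_*\big|\le3\delta\sqrt v\big)=0 .
\end{equation}

(1) The bound $q(z)\le e^{-z^2/2}$ gives $\nu\le2Cv\log(2/\kappa)$, so
\begin{equation}\label{eq:Delta}
\Delta/v\le200\,C\,\bar\gamma\log(1/\bar\gamma).
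\end{equation}
Since $L\le\log N$, we have $\bar\gamma L\to0$, and therefore $\Delta\sqrt L/v\to0$. Put $a'=a_*+2\delta\sqrt v$. For large $N$, $a'\ge(a_*+\delta\sqrt v)\sqrt{1+\Delta/v}$. Then \eqref{eq:shift} gives
\[
M_{\tau^2+\Delta}(a')\le ke^{-c\delta\sqrt L}.
\]
We work on $\cE'$, whose probability tends to one, and distinguish two cases.

Suppose $k\ge\log^2N$. The region $D=\{|x|\ge a'\}$ consists of two boxes, and $r^2=O(\log N)$. Thus $U(D)=O(k/L)$ and $U(D)/\alpha=o(k)$. Whether or not the premise of \eqref{eq:select} holds, $T\ge R(D)-U(D)/\alpha$. So $\Pow\ge\pi(D)-o(1)$.

Suppose $k<\log^2N$, so that $L\sim\log N$. The factor in Lemma~\ref{lem:events}(e) is $O(\log^2N)$. Hence $\hat M_{\hat\tau^2}(a')=O(e^{-c\delta\sqrt L}\log^4N)\to0$, and $\hat a\le a'$ for large $N$. The lower bound on $\eta$ gives $K=o(\sqrt L)$. So $K(\hat\tau^2+\hat\sigma_i^2)=o_P(v\sqrt L)$, uniformly in $i$. On the other hand, $(a'+\delta\sqrt v)^2-a'^2$ is of order $\delta v\sqrt L$. Therefore
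\[
P(i\in\hat S)\ge P(|x_i|>a_*+3\delta\sqrt v)-o(1)
\]
uniformly in $i\in A_1$.

In both cases, letting $\delta\downarrow0$ and using \eqref{eq:anti} proves (1).

(2) We show that a signal below $a_*$ is exchangeable with many null genes. Fix $\Lambda\ge1$. Put $a=a_*-\delta\sqrt v$ and $q_j=q(a/\sqrt{v_j})$. Write $Y_i=(x_i,w_i)$, with law $P_i$. For $i\in A_1$ let
\[
G_i=\{(x,w):|x|\le a,\ \sqrt vf_i(x)\le\Lambda,\ w\le\Lambda\},\qquad\beta_i=P_i(G_i).
\]
Let $j\in A_0$. On $|x|\le a$, the density of $x_j$ is at least $q_j/\sqrt{2\pi Cv}$. On $w\le\Lambda$, the density of $w_j$ is at least $C^{-m/2}e^{-\Lambda/2}$ times that of $w_i$. Thus $P_j\ge c_\Lambda q_jP_i(\cdot\cap G_i)$, where $c_\Lambda=C^{-(m+1)/2}e^{-\Lambda/2}/(\Lambda\sqrt{2\pi})$. Averaging over $i$,
\[
P_j\ge\sum_{i\in A_1}\frac{c_\Lambda q_j\beta_i}{k}\,P_i(\cdot\mid G_i),
\]
where terms with $\beta_i=0$ are omitted.

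We can therefore generate the null genes independently as follows. Give gene $j$ the label $i\in A_1$ with probability $c_\Lambda q_j\beta_i/k$, and then draw $Y_j$ from $P_i(\cdot\mid G_i)$. With the remaining probability, draw $Y_j$ from the normalized remainder of $P_j$. Let $n_i$ be the number of nulls labelled $i$. It is a sum of independent indicators and is independent of $Y_i$. By \eqref{eq:shift},
\[
En_i\ge\beta_i\Gamma,\qquad\Gamma=c_\Lambda(e^{c\delta\sqrt L}-1)\to\infty .
\]

Let $\phi_j$ indicate that gene $j$ is rejected and $R\le\Lambda_0k$. Condition on the labels and on $Y_i\in G_i$. Swapping gene $i$ with a null labelled $i$ leaves the conditional law of the data unchanged. By equivariance, their indicators $\phi$ have the same conditional mean. Each null has at most one label, so
\[
\sum_{i\in A_1}E[n_i\phi_i\one\{Y_i\in G_i\}]\le E\sum_{j\in A_0}\phi_j\le\Lambda_0k .
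\]
For each fixed integer $n$ it follows that
\[
\frac1k\sum_{i\in A_1}E[\phi_i\one\{Y_i\in G_i\}]\le\frac{\Lambda_0}{n}+\max_i\beta_iP(n_i<n).
\]
The maximum tends to zero: either $\beta_i\le\Gamma^{-1/2}$, or $En_i\ge\Gamma^{1/2}$ and \eqref{eq:chern} applies. As $n$ is arbitrary, the left side tends to zero. Consequently
\[
\Pow\le P(R>\Lambda_0k)+\frac1k\sum_{i\in A_1}(1-\beta_i)+o(1).
\]
Now $1-\beta_i\le P(|x_i|>a)+P\{\sqrt vf_i(x_i)>\Lambda\}+mC/\Lambda$. Letting $\Lambda\to\infty$ and $\delta\downarrow0$, with \eqref{eq:anti}, gives the main inequality.

For the remaining statements, note that $R>\Lambda_0k$ implies $\FDP>1-1/\Lambda_0$. In particular $P(R>\Lambda_0k)\le\FDR+1/\Lambda_0$. Also, $EV\le\alpha_0ER$ implies $ER\le k/(1-\alpha_0)$, so $P(R>\Lambda_0k)\le1/\{\Lambda_0(1-\alpha_0)\}$. In each case let $\Lambda_0\to\infty$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ext}}
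\begin{proof}
The null $p_i(\tau^2)$ are independent and uniform. By \eqref{eq:chern}, each inequality
\[
\#\{i\in A_0:p_i(\tau^2)\le j/N\}\le(\sqrt j+r)^2
\]
fails with probability at most $\eta/(20N^3)$. The proof of Lemma~\ref{lem:events}(b) leaves room to include these $N$ inequalities in $\cE$. Since $p_i(t)$ is nondecreasing in $t$, the new candidates satisfy $V\le\bar V$ whenever $\cE$ holds and $\hat\tau^2\ge\tau^2$. The proof of Theorem~\ref{thm:fdr} and implication \eqref{eq:select} are then unchanged, and so are the power proofs.

For the last statement, let $\theta_i=\Delta/(\tau^2+\hat\sigma_i^2)$. Suppose that $\hat\tau^2\le\tau^2+\Delta$ and $p_i(\tau^2)\le u<p_i(\hat\tau^2)$. Then $x_i^2/Ex_i^2$ lies in $[y,y(1+\theta_i)]$, where $y=\tilde F_i^{-1}(u)(\tau^2+\hat\sigma_i^2)/Ex_i^2$. Given $\hat\sigma_i^2$, the density bound and Markov's inequality show that this interval has probability at most
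\[
\min(f_{\max}y\theta_i,\,1/y)\le\sqrt{f_{\max}\theta_i}.
\]
The loss of power is thus at most $\eta+E[1\wedge\sqrt{f_{\max}\theta_i}]$, for every $u$. By \eqref{eq:Delta}, $\theta_i\le(\Delta/v)\max(1,\hat\sigma_i^{-2})\to0$ in probability, uniformly in $i$.
\end{proof}

\subsection*{Proof of inequality \eqref{eq:welch}}
\begin{proof}
If BH makes exactly $n\ge4k$ rejections, then at least $3n/4$ null p-values are at most $n/(2N)$. By \eqref{eq:chern} this has probability at most $e^{-cn}$, for an absolute constant $c>0$. Hence $R=O_P(k)$, and the p-value cutoff is $O_P(\gamma)$.

For each $\delta>0$ we have $\tilde F_i(y)\ge P(\chi^2_m\le m\delta)\,q(\sqrt{y(\tau^2+\delta)/v})$. A non-null gene has $x_i^2=2\beta vL\{1+o_P(1)\}$, so
\[
\frac{-\log p_i(\tau^2)}{L}\le\frac{\beta(\tau^2+\delta)}{\tau^2+\hat\sigma_i^2}+o_P(1).
\]
Rejection requires the left side to be at least $1-o_P(1)$. The limiting power is therefore at most $P\{\hat\sigma_i^2\le(\beta-1)\tau^2+\beta\delta\}$. Let $\delta\downarrow0$.
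\end{proof}

\section{Proofs of the lemmas}\label{app:lem}

\subsection*{Proof of Lemma~\ref{lem:g}}
\begin{proof}
First let $t=0$. Monotonicity in $b$ is clear. For $m\ge2$, the range and the monotonicity in $w$ can be read off the integrand. For $m=1$, $a>0$ and $w>a^2+b$, substitute $u=\cot\theta$ and use
\[
\frac{d}{du}\arctan\frac{u\sqrt w}{\sqrt{w-a^2-a^2u^2}}=\frac{\sqrt w}{(1+u^2)\sqrt{w-a^2-a^2u^2}} .
\]
This gives $g_{a,b}(w)=\frac2\pi\arctan\sqrt{w(w-a^2-b)/(a^2b)}$, read as $1$ when $b=0$. Also $g_{a,b}(w)=0$ for $w\le a^2+b$, and $g_{0,b}(w)=\one\{w>b\}$. So the same properties hold for $m=1$.

The density of $W$ is proportional to $w^{m/2-1}e^{-w/(2\sigma^2)}$. For $y\ge0$, a shift of the variable gives
\[
E\big[(1-y/W)^{m/2-1};\,W>b+y\big]=e^{-y/(2\sigma^2)}P(W>b).
\]
The formula of \citet{Craig} states that $q(z)=\frac2\pi\int_0^{\pi/2}\exp\{-z^2/(2\sin^2\theta)\}\,d\theta$ for $z\ge0$. Taking $y=a^2/\sin^2\theta$ and integrating yields $Eg_{a,b}(W)=q(a/\sigma)P(W>b)$.

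Now let $t>0$. The weight $\varphi_t(u-a)-\varphi_t(u+a)$ is nonnegative on $u>0$ and has integral $1-q(a/\sqrt t)$. So $g^t_{a,b}$ is a probability mixture of the $g_{u,b}$, and it inherits their range and monotonicity. Finally,
\begin{align*}
q\big(a/\sqrt{t+\sigma^2}\big)&=\int_{-\infty}^\infty2P(\sigma Z>u)\,\varphi_t(u-a)\,du\\
&=q(a/\sqrt t)+\int_0^\infty q(u/\sigma)\{\varphi_t(u-a)-\varphi_t(u+a)\}\,du,
\end{align*}
where we used $2P(\sigma Z>-u)=2-q(u/\sigma)$ for $u>0$. Multiplying by $P(W>b)$ proves unbiasedness.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:suff}}
\begin{proof}
(1) Let $\psi(u)=E[(\sqrt u+\sigma_iZ)^2\wedge\lambda]$. By the Poisson representation of the noncentral $\chi^2$ law, $\psi(u)=Ec_n$, where $n$ is Poisson with mean $u/(2\sigma_i^2)$ and $c_j=E[\sigma_i^2\chi^2_{1+2j}\wedge\lambda]$. The function $y\wedge\lambda$ is nondecreasing and concave, so the increments $c_{j+1}-c_j$ are nonnegative and nonincreasing. Since $\psi'(u)=E[c_{n+1}-c_n]/(2\sigma_i^2)$, the function $\psi$ is nondecreasing and concave.

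If $|\mu_i|\ge\tau$, Jensen's inequality gives $E\psi(\mu_i^2)\ge\psi(\tau^2)\ge E\psi(\tau^2Z^2)$. Under stochastic ordering, $E\psi(\mu_i^2)\ge E\psi(\tau^2Z^2)$ by monotonicity. In either case the term for gene $i$ in Assumption~\ref{ass:1} is nonnegative. Each exceptional gene contributes at least $-\lambda$.

(2) Put $v=\tau^2+1$. Choose a constant $L_1>0$ such that $E[(1+\theta)\hat\sigma_i^2\wedge L_1]\ge\sigma_i^2$ whenever $\sigma_i^2\le C$. For $i\in A_1$,
\[
E[U_i\wedge L_0v]\ge E[U_i\mid U_i\le L_0v]\ge\tau^2 .
\]
If $\lambda\ge(L_0+L_1)v$, then $x_i^2\wedge\lambda\ge(U_i\wedge L_0v)+\{(1+\theta)\hat\sigma_i^2\wedge L_1\}$. Hence $E[x_i^2\wedge\lambda]\ge v_i\ge E[v_iZ^2\wedge\lambda]$ for such $\lambda$.

The nulls alone give $H(\lambda)\ge c\,q(\sqrt{\lambda/v})$. With $\kappa_0=c\,q(\sqrt{L_0+L_1})$, the condition $H(\lambda)\le\kappa+\epsilon\le\kappa_0$ therefore forces $\lambda\ge(L_0+L_1)v$.
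\end{proof}

\subsection*{Proof of Lemma~\ref{lem:events}}
\begin{proof}
For an interval $I$, write $n(I)=\#\{j:w_j\in I\}$ and $\bar n(I)=En(I)$. By Lemma~\ref{lem:g}, the set $I_u=\{w:g^t_{a,b'}(w)\le u<g^t_{a,b}(w)\}$ is an interval. For the corresponding box,
\begin{equation}\label{eq:layer}
\hat M_t(B)=\frac12\int_0^1n(I_u)\,du,\qquad M_t(B)=\frac12\int_0^1\bar n(I_u)\,du .
\end{equation}
The same formulas hold for $\hat M_t(a)$ and $M_t(a)$, without the factor $\frac12$ and with upper half-lines $I_u$. We show that each of (a)--(d) fails with probability at most $\eta/4$.

(a) Apply Hoeffding's inequality at the $j/N$ quantiles of the average law of the $x_i^2$, and likewise for the $w_i$. Both average laws are continuous. By monotonicity, both empirical distribution functions are uniformly within $\epsilon$ of their means, except with probability at most $4N\exp\{-2N(\epsilon-1/N)^2\}=\eta/4$. Now use \eqref{eq:layer}.

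(b) Cut the $w$-axis into $N$ cells, each with expected gene count one, and do the same for the $x$-axis. Take $y=\log(20N^3/\eta)$. Apply both parts of \eqref{eq:chern} to $n(I)$ for each run $I$ of consecutive $w$-cells. Apply the first part to the null count in each product of such a run with a half-line made of $x$-cells. There are at most $N(N+1)^2\le4N^3$ inequalities. Even with the $N$ further inequalities of Theorem~\ref{thm:ext}, the failure probability is at most $5N^3e^{-y}=\eta/4$.

Any interval lies between two runs, the smaller possibly empty, whose expected counts are within $2$ of its own. Any box lies in one of the products, with expected count larger by at most $3$. Thus, for all intervals and boxes,
\begin{equation}\label{eq:unif}
|\sqrt{n(I)}-\sqrt{\bar n(I)}|\le r,\qquad\sqrt{V(B)}\le\sqrt{M_{\tau^2}(B)}+r .
\end{equation}
By \eqref{eq:layer}, $\hat M_t(D)^{1/2}$ and $M_t(D)^{1/2}$ are the $L^2$ norms of $\sqrt n$ and $\sqrt{\bar n}$ under a common measure of mass $d/2$. The triangle inequality gives the first claim. The second is the triangle inequality in $\mathbb R^d$.

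(c) For integers $1\le j\le N/\ell$, let $I^j$ be the open upper half-line with $\bar n(I^j)=j\ell$. By \eqref{eq:chern}, $P\{n(I^j)<j\ell/4\}\le e^{-j\ell/4}$. These probabilities sum to at most $1/(e^{\ell/4}-1)=\eta/4$. Off these events, rounding $\bar n(I)$ down to a multiple of $\ell$ gives $\bar n(I)\le4n(I)+\ell$ for every upper half-line. Integrate as in \eqref{eq:layer}.

(d) For a null gene, \eqref{eq:tail} bounds the probability in question by $q(a_0/\sqrt{v_i})$ times
\[
E\exp\Big\{-\frac{K(\tau^2+\hat\sigma_i^2)}{2v_i}\Big\}
\le\Big\{\Big(1+\frac{K\tau^2}{mv_i}\Big)\Big(1+\frac{K\sigma_i^2}{mv_i}\Big)\Big\}^{-m/2}\le\Big(1+\frac Km\Big)^{-m/2}.
\]
Since $M_{\tau^2}(a_0)\le4+\ell$, the sum over null genes is at most $(4+\ell)(1+K/m)^{-m/2}=\eta/4$.

(e) With probability at least $1-\eta$, the upper half-line with $\bar n=\eta$ contains no $w_j$. Then all smaller upper half-lines are empty. For the larger ones, \eqref{eq:unif} gives $n(I)\le(1+r/\sqrt\eta)^2\bar n(I)$. Integrating as in \eqref{eq:layer} completes the proof.
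\end{proof}

\end{document}
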